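# Ridge Is the Only Nonzero Spectral Filter That Keeps Yule–Walker Autoregressions Stable at Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, the Yule–Walker equations never return an explosive autoregression. For functional data they must be regularized, for instance by applying a spectral filter to the covariance operator of the $p$ stacked lags. We ask which filters keep the classical guarantee. Among bounded Borel filters, only the ridge filters $1/(\lambda+\alpha)$ and the zero filter keep it at every order, even for univariate series. Other filters keep it at a fixed order, but for $p\ge2$ and in dimension at least two, none of them has qualification above one. In particular, truncation, the Tikhonov filter $\lambda/(\lambda^2+\alpha)$ and their combination can fit an explosive model to a stationary bivariate AR(2) process. When applied to the autocovariances of a stationary process, these three filters give spectral radius at most $\sqrt2$ in every order and dimension. Finally, we construct a Gaussian functional autoregression with non-compact coefficients on which, under slowly vanishing regularization, the Tikhonov estimator predicts consistently and yet is explosive with probability tending to one.

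## 1 Introduction

The functional autoregressive (FAR) model of Bosq (2000) describes a time series of curves by a linear recursion in a Hilbert space. A fitted recursion is often iterated, to forecast several steps ahead or to simulate new paths, and it then matters whether the recursion is stable. For vector series, Yule–Walker estimation guarantees stability whether or not the model is correctly specified (Whittle, 1963). The functional sieve bootstrap of Paparoditis (2018) uses this guarantee after reducing each curve to finitely many scores.

In infinite dimensions the covariance operator has no bounded inverse, so the equations need regularization. For FAR($p$) models, Niu, Zhao, Chen and Wang (2025) take the covariance operator of the stacked vector $(X_t,\dots,X_{t-p+1})$, retain its leading eigenvalues, and replace $1/\lambda$ by $\lambda/(\lambda^2+\alpha)$. They study consistency and the distribution of the one-step predictor. The classical stability proof, however, rests on the block Toeplitz form of the stacked covariance, and modifying the eigenvalues generally destroys that form. This raises our question: *which modifications of the eigenvalues still guarantee a stable fit?*

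Existing work on regularized FAR estimation is mainly about accuracy. Caponera and Panaretos (2022) obtain convergence rates for first-order models, Mas and Roche (2026) prove minimax prediction bounds for the first-order ridge estimator, and Zhao (2026) compares continuous regularization with truncation. Mollenhauer, Mücke and Sullivan (2022) allow general spectral filters and higher orders. Truncated eigendecompositions also have a long history in linear prediction (Tufts and Kumaresan, 1982). As for stability, it is well known that ridge preserves it, since adding $\alpha$ to the diagonal amounts to adding white noise to the series; Kabal (2003) discusses this device in speech coding. Ballarin (2021) observes numerically that lag-dependent ridge penalties can increase the largest root of a least squares fit. We know of no earlier classification of the stable filters.

This paper makes three contributions. First, we prove the converse of the white noise argument. A nonzero bounded Borel filter that is stable at infinitely many orders must be a ridge filter (Theorem 1). No continuity or monotonicity is assumed, and the result holds in every dimension.

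Second, we study a fixed order $p\ge2$ in dimension at least two. Stable filters other than ridge exist, but none has higher qualification than ridge (Theorem 2). For filters that shrink the inverse eigenvalues, we bound the worst-case spectral radius from both sides and determine exactly when it is finite (Theorem 3).

Third, we show that instability can persist as the sample grows and the regularization slowly vanishes. This happens for a single Gaussian FAR($p$) process with bounded, non-compact coefficients (Theorem 4). We also note a simple stable extension of the first-order Tikhonov estimator to higher orders.

Section 2 fixes the notation and recalls the Yule–Walker equations. Section 3 defines stable filters and gives a bivariate example. Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal H\ne\{0\}$ be a real separable Hilbert space, of finite or infinite dimension. We write $x\otimes y=\langle x,\cdot\rangle y$, and denote the operator and Hilbert–Schmidt norms by $\|\cdot\|$ and $\|\cdot\|_{\mathcal S}$. Spectra refer to the complexified space, and $\operatorname{spr}$ is the spectral radius. A scalar added to an operator stands for that multiple of the identity.

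### 2.2 The Yule–Walker Equations

Let $(X_t)$ be a zero-mean stationary process in $\mathcal H$ with $\mathbb E\|X_t\|^2<\infty$. Put $\mathcal C_h=\mathbb E[X_0\otimes X_h]$ and $Y_t=(X_t,\dots,X_{t-p+1})$. The covariance operator of $(X_t,\dots,X_{t-p})$ is

$$
\mathcal T=\begin{pmatrix}\mathcal C_0&\mathcal E\\ \mathcal E^*&\mathcal D\end{pmatrix},\qquad \mathcal D=(\mathcal C_{j-i})_{i,j=1}^p,\qquad \mathcal E=(\mathcal C_1,\dots,\mathcal C_p).
$$

By stationarity, the upper left $p\times p$ corner of $\mathcal T$ is also $\mathcal D$. In the FAR($p$) model $X_t=\boldsymbol\rho Y_{t-1}+\varepsilon_t$, the Yule–Walker equation is $\mathcal E=\boldsymbol\rho\mathcal D$. The companion operator of $\boldsymbol\rho$ is

$$
\boldsymbol\Phi y=(\boldsymbol\rho y,\,y_1,\dots,y_{p-1}),\qquad y\in\mathcal H^p .
$$

We call the recursion *explosive* if $\operatorname{spr}\boldsymbol\Phi>1$.

Our examples use the following theorem of Whittle (1963). Suppose that $\dim\mathcal H<\infty$ and that $\mathcal T$ is any positive definite block Toeplitz matrix. Then $\boldsymbol\rho=\mathcal E\mathcal D^{-1}$ has $\operatorname{spr}\boldsymbol\Phi<1$. Moreover, the Gaussian autoregression with coefficient $\boldsymbol\rho$ and innovation covariance $\mathcal C_0-\boldsymbol\rho\mathcal E^*$ has autocovariances $\mathcal C_0,\dots,\mathcal C_p$.

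## 3 The Regularized Yule–Walker Estimation

### 3.1 Filters and Stability

A *filter* is a bounded Borel function $g:[0,\infty)\to\mathbb R$. It defines the fit

$$
\boldsymbol\rho_g=\mathcal E\,g(\mathcal D),
$$

with companion operator $\boldsymbol\Phi_g$. Since $\mathcal E$ vanishes on $\ker\mathcal D$, the value $g(0)$ plays no role, and all statements about $g$ refer to $\lambda>0$. Put

$$
q(\lambda)=\lambda g(\lambda),\qquad r(\lambda)=1-q(\lambda).
$$

In a FAR($p$) model, $\boldsymbol\rho_g=\boldsymbol\rho\,q(\mathcal D)$, so $r$ measures the bias. The filter has *qualification at least $\nu$* if $\sup_\lambda\lambda^\nu|r(\lambda)|<\infty$. This is the usual notion for the rescaled family $a^{-1}g(\cdot/a)$, and higher qualification gives smaller bias for smooth targets (Engl, Hanke and Neubauer, 1996).

The *ridge* filter $1/(\lambda+\alpha)$ has qualification one. Niu et al. (2025) use

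$$
g_{\tau,\alpha}(\lambda)=\frac{\lambda}{\lambda^2+\alpha}\,\mathbf 1\{\lambda\ge\tau\},\qquad \tau,\alpha\ge0,\quad(\tau,\alpha)\ne(0,0),
$$

where $\tau$ is the smallest retained eigenvalue. Truncation is the case $\alpha=0$. Following their terminology, we call the case $\tau=0$, which has qualification two, the *Tikhonov* filter. Other authors give that name to ridge.

Define the worst-case spectral radius

$$
R_p(g)=\sup\operatorname{spr}\boldsymbol\Phi_g ,
$$

where the supremum runs over all processes in $\mathcal H$ as in Section 2.2. The filter is *stable at order $p$* if $R_p(g)\le1$.

**Remark 1.** The sample autocovariances of data $x_1,\dots,x_n$, computed with divisor $n$, are the autocovariances of $n^{-1/2}\sum_jx_j\xi_{t-j}$ for a standard scalar white noise $\xi$. With these estimates, upper bounds on $R_p(g)$ therefore hold for every data set. Conversely, if a finite-dimensional population fit is explosive and $g$ is continuous at the eigenvalues of $\mathcal D$, then any consistent covariance estimates give an explosive fit with probability tending to one.

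The first-order case is simple.

**Proposition 1.** *For every filter and every $p\ge1$, $R_p(g)^p\ge\sup|q|$. Equality holds when $p=1$.*

Thus all the usual filters are stable at order one.

### 3.2 Example in $\mathcal H=\mathbb R^2$

Fix $p\ge2$ and $0<\lambda<\mu$, and set

$$
L=\frac{\lambda+\mu}2,\qquad c=\frac{\mu-\lambda}{\mu+\lambda},\qquad s=\sqrt{1-c^2}.
$$

Let $\theta,l\in\mathbb R^2$ satisfy $\|\theta\|=1$ and $\|l\|<1$. Consider the following model for $X_t=(U_t,V_t)$:

$$
\begin{aligned}
U_t&=cV_{t-p+1}+s\theta_2w_t+\varepsilon_{t1},\qquad V_t=\theta_1w_t+\varepsilon_{t2},\\
w_t&=l_1U_{t-p}+l_2(V_{t-p}-cU_{t-1})/s .
\end{aligned}\tag{1}
$$

**Proposition 2.** *Model (1) has $\operatorname{spr}\boldsymbol\Phi<1$. For a suitable nonsingular Gaussian innovation law, the distinct eigenvalues of $\mathcal D$ are $\lambda$, $L$ and $\mu$. For every filter $g$, the nonzero eigenvalues of $\boldsymbol\Phi_g$ are then the reciprocals of the solutions of $G(z)=1$, where*

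$$
\begin{aligned}
G(z)&=l_1q(L)z^pu(z)+\frac{l_2}{2s}\Big[(1-c)q(\mu)\{\theta_1z^p+zu(z)\}+(1+c)q(\lambda)\{\theta_1z^p-zu(z)\}\Big],\\
u(z)&=c\,q(L)\theta_1z^{p-1}+s\theta_2 .
\end{aligned}\tag{2}
$$

*In particular, the fit is explosive if $G(1)>1$.*

**Example 1.** Take $p=2$, $\lambda=0.4$, $\mu=1.6$, $\theta=(0.6,0.8)$ and $l=(0.9,0.4)$. The eigenvalues of $\mathcal D$ are $1.6,1,1,0.4$. Without regularization,

$$G(z)=0.324z^3+0.768z^2-0.192z,$$

and the spectral radius is about $0.96$. Retaining the three leading components, which explain 90% of the variance, gives

$$G(z)=0.324z^3+0.672z^2+0.064z.$$

Now $G(1)=1.06$, and the fit is explosive.

## 4 Stability Results

### 4.1 Stability at Every Order

**Theorem 1.** *For any $\mathcal H\neq\{0\}$ and any filter $g$, the following are equivalent.*

*(i) $g$ is stable at every order.*

*(ii) $g$ is stable at infinitely many orders.*

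*(iii) Either $g\equiv0$, or $g(\lambda)=1/(\lambda+\alpha)$ for some $\alpha>0$.*

The proof shows that stability forces the resolvent identity

$$g(\lambda)-g(\mu)=(\mu-\lambda)g(\lambda)g(\mu).$$

We perturb a scalar white noise at $K$ equally spaced frequencies on one side of a test frequency. Any defect in the identity is then multiplied by $\sum_{k\le K}1/k$, and for large $K$ this forces a root across the unit circle. The design is inspired by the added point masses in Rakhmanov's (1979) counterexample to Steklov's conjecture.

### 4.2 Stability at a Fixed Order

No finite set of orders suffices in Theorem 1. Nevertheless, a single order $p\ge2$ already limits how fast the bias can decay.

**Theorem 2.** *(i) Let $p\ge1$. If, for some $a>0$,*

$$
\sup_{\lambda>0}\ \frac{\lambda+a}{a}\,\big|(\lambda+a)g(\lambda)-1\big|<\frac1{2p},
$$

*then $\operatorname{spr}\boldsymbol\Phi_g<1$ for every process.*

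*(ii) Let $p\ge2$ and $\dim\mathcal H\ge2$. If $g$ is stable at order $p$, then for all $\lambda,\mu>0$,*

$$
r\Big(\frac{\lambda+\mu}2\Big)\ \ge\ \frac{4\lambda\mu}{25(\lambda+\mu)^2}\,\{r(\lambda)-r(\mu)\}^2. \tag{3}
$$

*If in addition $r(L)\to0$ as $L\to\infty$, then*

$$
\liminf_{L\to\infty}L\,r(L)\ \ge\ \frac2{25}\sup_{\lambda>0}\lambda\,r(\lambda)^2>0. \tag{4}
$$

A filter of qualification above one has $Lr(L)\to0$, which contradicts (4).

**Corollary 1.** *Let $p\ge2$ and $\dim\mathcal H\ge2$. No filter of qualification greater than one is stable at order $p$. In particular, $R_p(g_{\tau,\alpha})>1$ for every choice of $\tau$ and $\alpha$.*

The corollary also covers iterated ridge, for which $r(\lambda)=\{\alpha/(\lambda+\alpha)\}^m$ with $m\ge2$, and gradient flow, for which $r(\lambda)=e^{-\lambda/\alpha}$.

### 4.3 The Size of the Explosive Roots

For a nonzero filter with $0\le q\le1$, define the scale-invariant quantity

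$$
\kappa(g)=\sup_{\lambda>0}\sqrt\lambda\,g(\lambda)\ \cdot\ \sup_{\lambda>0}\sqrt\lambda\,r(\lambda)\ \in(0,\infty].
$$

The first factor measures noise amplification, and the second measures prediction bias.

**Theorem 3.** *Let $g$ be a nonzero filter with $0\le q\le1$.*

*(i) For every $p$ and $\mathcal H$, $R_p(g)\le\{1+\kappa(g)\}^{1/2}$.*

*(ii) If $p\ge2$ and $\dim\mathcal H\ge2$, then $R_p(g)\ge\{\kappa(g)/2\}^{1/p}$. In this case, $R_p(g)$ is finite if and only if $g$ has qualification at least $1/2$.*

*(iii) For every $p$ and $\mathcal H$, $R_p(g_{\tau,\alpha})\le\sqrt2$ and $R_p(g_{0,\alpha})\le\sqrt{9/8}<1.061$.*

Additional shrinkage need not help. Multiplying the ridge filter by any constant in $(0,1)$ makes $\kappa$ infinite, so the resulting bivariate AR(2) fits can have arbitrarily large spectral radius.

### 4.4 Instability under Vanishing Regularization

Given $X_1,\dots,X_n$, let

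$$
\widehat{\mathcal D}=\frac1{n-p}\sum_{t=p+1}^nY_t\otimes Y_t,\qquad \widehat{\mathcal E}=\frac1{n-p}\sum_{t=p+1}^nY_{t-1}\otimes X_t .
$$

Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\mathcal D$, and $(\widehat\lambda_j,\widehat\nu_j)$ for the ordered eigenpairs of $\widehat{\mathcal D}$. The estimator of Niu et al. (2025) is

$$
\widehat{\boldsymbol\rho}=\widehat{\mathcal E}\sum_{j\le k_n}\frac{\widehat\lambda_j}{\widehat\lambda_j^2+\alpha_n}\,\widehat\nu_j\otimes\widehat\nu_j .
$$

Let $\widehat{\boldsymbol\Phi}$ be its companion operator.

**Assumption 1.** The sequence $\alpha_n\ge0$ tends to zero, and one of the following holds:

(a) $k_n\to\infty$, $\lambda_{k_n}>\lambda_{k_n+1}$ and $\sqrt n\,\lambda_{k_n}^2\to\infty$;

(b) $k_n=\infty$ and $\sqrt n\,\alpha_n\to\infty$.

**Theorem 4.** *Let $p\ge2$ and $\dim\mathcal H=\infty$. There are a stationary Gaussian FAR($p$) process with $\operatorname{spr}\boldsymbol\Phi<1$ and a constant $\epsilon>0$ such that, for all tuning sequences satisfying Assumption 1,*

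$$
(\widehat{\boldsymbol\rho}-\boldsymbol\rho)Y_{n+p}\overset{\mathbb P}{\to}0\qquad\text{and}\qquad \mathbb P\big(\operatorname{spr}\widehat{\boldsymbol\Phi}>1+\epsilon\big)\to1 .
$$

**Remark 2.** In this example $\boldsymbol\rho$ is bounded but not compact, and $\widehat{\boldsymbol\rho}$ is not consistent in operator norm. Whenever an estimator is consistent in operator norm and $\operatorname{spr}\boldsymbol\Phi<1$, upper semicontinuity of the spectral radius makes the fit stable with probability tending to one. Theorem 4 therefore does not conflict with the consistency theorem of Niu et al. (2025).

The obstruction comes from filtering the *stacked* covariance. It disappears when the same operator acts on every lag, as in the projection method of Aue, Norinho and Hörmann (2015). The next observation is a smooth version of that idea.

**Proposition 3.** *Let $B$ be a bounded self-adjoint operator on $\mathcal H$, let $\mathbf B=\operatorname{diag}(B,\dots,B)$, and let $\alpha>0$. The companion operator of*

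$$
\boldsymbol\rho^B=\mathcal E\mathbf B(\mathbf B\mathcal D\mathbf B+\alpha)^{-1}\mathbf B
$$

*has spectral radius less than one.*

For $B=\mathcal C_0^{1/2}$ and $p=1$, this is the Tikhonov fit $\mathcal C_1\mathcal C_0(\mathcal C_0^2+\alpha)^{-1}$. The same choice of $B$ thus extends that fit to all orders without loss of stability.

## 5 Conclusion

Among nonzero bounded Borel filters of the stacked covariance, ridge is characterized by stability at every order. At a fixed order $p\ge2$ and in dimension at least two, a filter cannot have both guaranteed stability and qualification above one. Truncated and Tikhonov fits should therefore be checked before they are iterated, or replaced by the fit in Proposition 3. We have not described all filters that are stable at a given order $p\ge2$, and we do not claim that the constants in Theorems 2 and 3 are optimal.

## Appendix A. Proofs for Section 3

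The operator $\boldsymbol\Phi_g$ is a compact perturbation of the nilpotent shift $Sy=(0,y_1,\dots,y_{p-1})$. Hence $\boldsymbol\Phi_g^p$ is compact, and the nonzero spectrum of $\boldsymbol\Phi_g$ consists of eigenvalues. For $z\ne0$, the number $1/z$ is an eigenvalue if and only if some $x\ne0$ satisfies

$$
x=\boldsymbol\rho_g\,y,\qquad y=(zx,z^2x,\dots,z^px). \tag{A.1}
$$

Equivalently, $z^{-t}x$ solves the fitted recursion without noise.

**Proof of Proposition 1.** The scalar process $X_t=\phi X_{t-p}+\varepsilon_t$ with variance $\lambda$ has $\mathcal D=\lambda I$. Its fit has spectral radius $|\phi q(\lambda)|^{1/p}$, and we let $\phi\uparrow1$.

For $p=1$, write $\mathcal C_1=\mathcal C_0^{1/2}W\mathcal C_0^{1/2}$ with $\|W\|\le1$ (Baker, 1973). Then

$$\operatorname{spr}\{\mathcal C_1g(\mathcal C_0)\}=\operatorname{spr}\{Wq(\mathcal C_0)\}\le\sup|q|.\qquad\blacksquare$$

**Proof of Proposition 2.** We prescribe $\mathcal T$ through its last partial autocorrelation, as in Morf, Vieira and Kailath (1978). At lags $0,\dots,p-1$, set

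$$
\operatorname{Var}U_t=\operatorname{Var}V_t=L,\qquad\operatorname{Cov}(U_t,V_{t-p+1})=cL,
$$

and let all other covariances vanish. Define

$$f_t=(U_t-cV_{t-p+1})/s,\qquad b_t=(V_{t-p}-cU_{t-1})/s.$$

Each of the pairs $(V_t,f_t)$ and $(U_{t-p},b_t)$ has covariance $LI_2$ and is uncorrelated with $X_{t-1},\dots,X_{t-p+1}$. These intermediate variables have covariance $LI$.

Each entry of the cross-covariance of the two pairs involves exactly one entry of $\mathcal C_p$, a different one in each case. We can therefore choose $\mathcal C_p$ so that this cross-covariance equals $L\theta l^{\mathrm T}$. Since $\|\theta l^{\mathrm T}\|<1$, the matrix $\mathcal T$ is positive definite. The regression of $(V_t,f_t)$ on $Y_{t-1}$ is $\theta w_t$, so Whittle's theorem yields model (1) with $\operatorname{spr}\boldsymbol\Phi<1$.

The only correlated coordinates of $Y_{t-1}$ are $U_{t-1}$ and $V_{t-p}$. Thus $\mathcal D$ has eigenvalues $L(1\pm c)$, that is $\mu$ and $\lambda$, together with $L$. The matrix $q(\mathcal D)$ multiplies $V_{t-p}+U_{t-1}$ by $q(\mu)$, multiplies $V_{t-p}-U_{t-1}$ by $q(\lambda)$, and multiplies every other coordinate by $q(L)$. As $\boldsymbol\rho_g=\boldsymbol\rho q(\mathcal D)$, the fitted recursion is

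$$
\begin{aligned}
U_t&=cq(L)V_{t-p+1}+s\theta_2\widetilde w_t,\qquad V_t=\theta_1\widetilde w_t,\\
\widetilde w_t&=l_1q(L)U_{t-p}+\frac{l_2}{2s}\big[(1-c)q(\mu)(V_{t-p}+U_{t-1})+(1+c)q(\lambda)(V_{t-p}-U_{t-1})\big].
\end{aligned}
$$

A nonzero solution proportional to $z^{-t}$ has $\widetilde w_t\neq0$, so we may normalize it by $\widetilde w_t=z^{-t}$. The first line then gives $V_t=\theta_1z^{-t}$ and $U_t=u(z)z^{-t}$, and the second line becomes $G(z)=1$. Finally $G(0)=0$, so $G(1)>1$ implies a solution in $(0,1)$. ∎

## Appendix B. Proofs for Section 4

### B.1 An Energy Inequality

The upper bounds come from a perturbed form of the usual Lyapunov argument.

**Lemma B.1.** *Let $a>0$ and $\chi(\lambda)=(\lambda+a)g(\lambda)-1$. Suppose that (A.1) holds. Put $u=(\mathcal D+a)^{-1}y$ and $d=z(0,u)-(u,0)\in\mathcal H^{p+1}$, and define $Q,N,M\ge0$ by*

$$
Q=\langle(\mathcal D+a)u,u\rangle,\quad N^2=\langle(\mathcal T+a)d,d\rangle,\quad M^2=a^{-1}\langle\mathcal D(\mathcal D+a)\chi(\mathcal D)^2u,u\rangle .
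$$

*Then*

$$
N^2+(1-|z|^2)Q\le2|z|MN. \tag{B.1}
$$

*Consequently, for every $p$,*

$$
R_p(g)^2\le1+\sup_{\lambda>0}\frac\lambda a\,\chi(\lambda)^2. \tag{B.2}
$$

**Proof.** Let $v=\chi(\mathcal D)u$ and $e=\mathcal Ev$. Since $g(\mathcal D)y=u+v$, equation (A.1) gives $\mathcal Eu=x-e$. Therefore

$$(\mathcal T+a)(0,u)=(x-e,\,y).$$

The first $p$ coordinates of $z(x,y)$ form the vector $y$, so

$$
\langle(\mathcal T+a)z(0,u),(u,0)\rangle=Q-\langle ze,u_1\rangle .
$$

Both diagonal $p\times p$ corners of $\mathcal T$ equal $\mathcal D$. Expanding $N^2$ thus gives

$$
N^2+(1-|z|^2)Q=2\operatorname{Re}\langle ze,u_1\rangle .
$$

Write $d=(-u_1,d')$. From $\mathcal T(0,v)=(e,\mathcal Dv)$ we obtain

$$\langle e,u_1\rangle=\langle\mathcal Dv,d'\rangle-\langle\mathcal T(0,v),d\rangle.$$

Since $\mathcal T$ is nonnegative, the Cauchy–Schwarz inequality yields

$$
|\langle e,u_1\rangle|\le\|\mathcal Dv\|\,\|d\|+\langle\mathcal Dv,v\rangle^{1/2}\langle\mathcal Td,d\rangle^{1/2}\le\big(a^{-1}\|\mathcal Dv\|^2+\langle\mathcal Dv,v\rangle\big)^{1/2}N=MN .
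$$

This proves (B.1). Because $2|z|MN\le N^2+|z|^2M^2$, it follows that

$$
(1-|z|^2)Q\le|z|^2M^2\le|z|^2Q\,\sup_{\lambda>0}\frac{\lambda}{a}\chi(\lambda)^2 .
$$

Dividing by $|z|^2Q>0$ gives (B.2). ∎

### B.2 Proof of Theorem 1

The zero filter gives $\boldsymbol\Phi_g=S$. A ridge filter is stable by (B.2) with $a=\alpha$. Hence (iii) implies (i), which implies (ii).

Now assume (ii). It suffices to use scalar processes, placed on a line in $\mathcal H$. Throughout, $p\to\infty$ along orders at which $g$ is stable.

*Step 1: the test covariances.* Fix $\lambda,\mu>0$, an integer $K\ge1$ and a sign $\sigma\in\{-1,1\}$, and put $\delta=\mu/2$. Let $\eta$ be a $p$-th root of $\mathrm i$ nearest to $\mathrm i$, so that $\eta\to\mathrm i$. For $1\le k\le K$, set

$$
\eta_k=\eta\,e^{2\pi\mathrm i\sigma k/p},\qquad v_k=p^{-1/2}(\eta_k,\eta_k^2,\dots,\eta_k^p)^{\mathrm T}.
$$

For $p>K$ the $v_k$ are orthonormal. Also $v_k^{\mathrm T}v_m=O(1/p)$, because $\eta_k\eta_m\to-1$. Hence, for large $p$, the real symmetric Toeplitz matrix

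$$
P=\sum_{k=1}^K(v_kv_k^*+\bar v_kv_k^{\mathrm T})
$$

has $2K$ nonzero eigenvalues $t_{j,p}=1+O(1/p)$, which do not depend on $\lambda$. The orthogonal projection $\Pi$ onto its range satisfies $\|\Pi-P\|=O(1/p)$.

Prescribe the autocovariances

$$
\mathcal C_h=\mu\mathbf 1\{h=0\}+\delta\mathbf 1\{h=p\}+\frac{2(\lambda-\mu)}p\sum_{k=1}^K\operatorname{Re}\eta_k^h,\qquad0\le h\le p .
$$

With $e_p$ the last coordinate vector, this means

$$
\mathcal D=\mu+(\lambda-\mu)P,\qquad\mathcal E=\delta e_p^{\mathrm T}+\frac{\lambda-\mu}{\sqrt p}\sum_{k=1}^K(v_k^*+v_k^{\mathrm T}).
$$

Since $\eta_k^p=\mathrm i$, we have

$$
\mathcal Ev_k=p^{-1/2}\{\mathrm i\delta+\lambda-\mu+O(1/p)\},\qquad\|\mathcal E\Pi\|=O(p^{-1/2}). \tag{B.3}
$$

The eigenvalues of $\mathcal D$ are $\mu$ and the numbers $\mu+(\lambda-\mu)t_{j,p}$, which tend to $\lambda$. Moreover,

$$\mathcal C_0-\mathcal E\mathcal D^{-1}\mathcal E^*\to\mu-\delta^2/\mu>0.$$

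So $\mathcal T$ is positive definite for large $p$, and it belongs to a stationary Gaussian AR($p$) process.

*Step 2: the fitted coefficients.* Suppose for now that, along a subsequence,

$$
g\big(\mu+(\lambda-\mu)t_{j,p}\big)\to g(\lambda),\qquad j=1,\dots,2K. \tag{B.4}
$$

Then $g(\mathcal D)=g(\mu)+\{g(\lambda)-g(\mu)\}\Pi+\Pi\Delta_p\Pi$ with $\|\Delta_p\|\to0$. Replacing $\Pi$ by $P$ in the middle term and using (B.3), we get

$$
\boldsymbol\rho_g=\xi e_p^{\mathrm T}+p^{-1/2}\sum_{k=1}^K(\beta v_k^*+\bar\beta v_k^{\mathrm T})+o(p^{-1/2}) \tag{B.5}
$$

in Euclidean norm, where

$$
\xi=\delta g(\mu),\qquad\beta=(\lambda-\mu)g(\lambda)+\mathrm i\delta\{g(\lambda)-g(\mu)\}.
$$

*Step 3: a necessary condition for stability.* By stability, $A(z)=1-\boldsymbol\rho_g(z,\dots,z^p)^{\mathrm T}$ has no zeros in the open unit disc. If $|z_0|\ge1$ and $z_0\neq\eta$, then $\operatorname{Re}\{\eta/(\eta-z_0)\}\le1/2$. Summing over the zeros gives the classical inequality

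$$
\operatorname{Re}\big\{\overline{A(\eta)}\,\eta A'(\eta)/p\big\}\le\tfrac12|A(\eta)|^2, \tag{B.6}
$$

which holds trivially when $A(\eta)=0$.

To evaluate both sides, apply (B.5) to the vectors $(\eta^j)_{j\le p}$ and $(j\eta^j/p)_{j\le p}$. Both have norm at most $\sqrt p$, so the remainder contributes $o(1)$. The terms with $v_k^{\mathrm T}$ contribute $O(1/p)$, by summation by parts, since $\eta\eta_k\to-1$. For the terms with $v_k^*$,

$$
\frac1p\sum_{j=1}^p\Big(\frac\eta{\eta_k}\Big)^j=0,\qquad\frac1p\sum_{j=1}^p\frac jp\Big(\frac\eta{\eta_k}\Big)^j\to\int_0^1te^{-2\pi\mathrm i\sigma kt}\,dt=\frac{\mathrm i\sigma}{2\pi k}.
$$

With $H_K=\sum_{k\le K}1/k$, we conclude that

$$
A(\eta)\to1-\mathrm i\xi,\qquad\frac{\eta A'(\eta)}p\to-\mathrm i\xi-\frac{\mathrm i\sigma H_K}{2\pi}\beta .
$$

Direct calculation gives $\operatorname{Im}\{(1+\mathrm i\xi)\beta\}=\delta\,\Omega(\lambda,\mu)$, where

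$$
\Omega(\lambda,\mu)=g(\lambda)-g(\mu)+(\lambda-\mu)g(\lambda)g(\mu)=g(\lambda)r(\mu)-g(\mu)r(\lambda).
$$

The limit of (B.6) is therefore

$$
\xi^2+\frac{\sigma\delta H_K}{2\pi}\,\Omega(\lambda,\mu)\le\frac{1+\xi^2}2. \tag{B.7}
$$

*Step 4: conclusion.* Fix $\mu$, $K$ and $\sigma$. As $t\to1$, the function $\lambda\mapsto g(\mu+(\lambda-\mu)t)$ converges to $g$ in $L^1$ on compact subsets of $(0,\infty)$. Hence there is a subsequence of orders along which (B.4) holds for almost every $\lambda$.

There are countably many pairs $(K,\sigma)$. So for each $\mu$, inequality (B.7) holds for almost every $\lambda$, simultaneously for all $K$ and both signs. Since $H_K\to\infty$, it follows that $\Omega(\lambda,\mu)=0$ for almost every $\lambda$.

The vectors $(g(\lambda),r(\lambda))$ are nonzero, because $\lambda g(\lambda)+r(\lambda)=1$, and $\Omega=0$ says that two of them are parallel. Given $\mu$ and $\mu'$, choose a $\lambda$ with $\Omega(\lambda,\mu)=\Omega(\lambda,\mu')=0$. This shows that all the vectors are parallel.

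Thus either $g\equiv0$, or $r=\alpha g$ for some real $\alpha$. In the second case, $(\lambda+\alpha)g(\lambda)=1$ for all $\lambda>0$, and boundedness of $g$ forces $\alpha>0$. ∎

### B.3 Proof of Theorem 2

(i) Denote the supremum in the statement by $\omega$. Suppose that (A.1) holds with $|z|\le1$, and use the notation of Lemma B.1.

The first $p$ coordinates of $d$ are $-(I-zS)u$, and $\|(I-zS)^{-1}\|\le p$. Hence $0<\sqrt a\,\|u\|\le pN$. The assumption gives $M\le\omega\sqrt a\,\|u\|\le\omega pN$. By (B.1),

$$N^2\le2\omega pN^2<N^2,$$

a contradiction. So the spectrum of $\boldsymbol\Phi_g$ lies in the open unit disc.

(ii) Proposition 1 gives $|q|\le1$, that is, $0\le r\le2$. We may assume $\lambda<\mu$. Take $\theta=(c,s)$ in Proposition 2. Then $u(1)=1-c^2r(L)$ and $G(1)=l_1G_1+l_2G_2$, where

$$
\begin{aligned}
G_1&=\{1-r(L)\}\{1-c^2r(L)\},\\
G_2&=\frac s2\{r(\lambda)-r(\mu)\}+\frac{c^2r(L)}{2s}\{(1+c)q(\lambda)-(1-c)q(\mu)\}.
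\end{aligned}
$$

Write $\Delta=r(\lambda)-r(\mu)$. For any filter with $|q|\le1$, these formulas imply

$$
G_1\ge1-2r(L),\qquad\big|G_2-s\Delta/2\big|\le r(L)/s. \tag{B.8}
$$

Stability requires $G(1)\le1$ whenever $\|l\|<1$, so $G_1^2+G_2^2\le1$. Since $G_1^2\ge2G_1-1\ge1-4r(L)$, we obtain $|G_2|\le2\sqrt{r(L)}$. With $x=r(L)/s^2$, (B.8) now gives

$$|\Delta|\le4\sqrt x+2x.$$

If $x\le1/4$, then $|\Delta|\le5\sqrt x$. If $x>1/4$, the same bound follows from $|\Delta|\le2$. As $s^2=4\lambda\mu/(\lambda+\mu)^2$, this is (3).

For (4), fix $\lambda$ and let $\mu=2L-\lambda\to\infty$. Then $Ls^2\to2\lambda$ and $\Delta\to r(\lambda)$. The supremum in (4) is positive because $r(\lambda)\to1$ as $\lambda\downarrow0$. ∎

### B.4 Proof of Theorem 3

(i) We may assume $\kappa(g)<\infty$. Both factors of $\kappa(g)$ are then positive and finite. Since $\chi=ag-r$ with $g,r\ge0$,

$$\lambda\chi^2/a\le\max(a\lambda g^2,\ \lambda r^2/a).$$

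Apply (B.2) with $a=\sup\sqrt\lambda\,r\big/\sup\sqrt\lambda\,g$.

(ii) Let $0<\lambda<L$ and $\mu=2L-\lambda$. Take $\theta=(1,0)$ and $l=(0,l_2)$ in (2). Then $G(z)=l_2\Gamma z^p$, where

$$
\Gamma=\frac{(1-c)q(\mu)\{1+cq(L)\}+(1+c)q(\lambda)\{1-cq(L)\}}{2s}\ge\frac{1+c}{2s}\,q(\lambda)r(L).
$$

Note that $(1+c)/s=\sqrt{\mu/\lambda}\ge\sqrt{L/\lambda}$. Letting $l_2\uparrow1$ gives

$$
R_p(g)^p\ge\tfrac12\sqrt\lambda\,g(\lambda)\,\sqrt L\,r(L).
$$

When $\lambda\ge L$, the right side is at most $q(\lambda)/2$, so the inequality holds by Proposition 1. Now take suprema over $\lambda$ and $L$. The finiteness criterion follows because $0<\sup\sqrt\lambda\,g\le(\sup g)^{1/2}<\infty$.

(iii) For $g_{\tau,\alpha}$, put $m=\max(\tau,\sqrt\alpha)$. If $\lambda\ge m$, then $g\le1/\lambda$ and $r\le m^2/\lambda^2$. If $\lambda<m$, then $g\le\lambda/m^2$ and $r\le1$. Hence $\sqrt\lambda\,g\le m^{-1/2}$ and $\sqrt\lambda\,r\le m^{1/2}$ everywhere. So $\kappa\le1$, and (i) applies.

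For $g_{0,\alpha}$, take $a=\sqrt\alpha$ in (B.2). With $t=\lambda/a+a/\lambda$, one finds $\lambda\chi(\lambda)^2/a=(t-2)/t^2\le1/8$. ∎

### B.5 Proof of Theorem 4

*Step 1: the process.* In Proposition 2 take

$$L=1,\qquad s=1/40,\qquad \theta=(c,s),\qquad l=(1-s^2/24,\ s/4).$$

Then $\|l\|^2=1-s^2/48+s^4/576<1$. Let $X^{(0)},X^{(1)},\dots$ be independent copies of this bivariate process. Identify $\mathcal H$ with $\bigoplus_{m\ge0}\mathbb R^2$, and put

$$X_t=(2^{-m/2}X_t^{(m)})_{m\ge0}.$$

This is a Gaussian FAR($p$) process. Its companion operator is a direct sum of copies of one matrix of spectral radius less than one.

Block $m$ of $\mathcal D$ has eigenvalues $2^{-m}(1-c)$, $2^{-m}$ and $2^{-m}(1+c)$. The spectrum thus lies in three geometric sequences with a common ratio. Hence there is $\gamma>0$ such that $\lambda_k>\lambda_{k+1}$ implies $\lambda_{k+1}\le(1-\gamma)\lambda_k$.

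Set $\tau_n=\lambda_{k_n}$ in case (a) and $\tau_n=0$ in case (b). Write $g_n=g_{\tau_n,\alpha_n}$, with associated functions $q_n$ and $r_n$, and let $a_n=\max(\tau_n,\sqrt{\alpha_n})\to0$. The operator $\boldsymbol\Phi_{g_n}$ is a direct sum of $2p\times2p$ matrices whose norms are bounded uniformly in $m$ and $n$.

*Step 2: one block is explosive.* For large $n$, choose $m$ such that $\lambda=2^{-m}(1-c)$ lies in $[a_n/2,a_n)$. Then $\lambda<\tau_n$ or $\lambda<\sqrt{\alpha_n}$, and in either case $r_n(\lambda)\ge1/2$.

The other eigenvalues of this block are at least $a_n/\{2(1-c)\}\ge\tau_n$. At those eigenvalues, $r_n\le4(1-c)^2\le4s^4$. By (B.8),

$$
G(1)\ge\Big(1-\frac{s^2}{24}\Big)(1-8s^4)+\frac s4\Big\{\frac s2\Big(\frac12-4s^4\Big)-4s^3\Big\}\ge1+\frac{s^2}{48}-10s^4>1+\frac{s^2}{100}.
$$

The polynomial $G$ has degree less than $2p$ and coefficients bounded uniformly in $n$. So there is $\epsilon>0$, independent of $n$, with $G(1/(1+2\epsilon))>1$. This block therefore has a real eigenvalue greater than $1+2\epsilon$.

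*Step 3: a separating circle.* Let $b>1$. If all covariance eigenvalues of a block exceed $ba_n$, then $r_n\le b^{-2}$ at each of them, and the fitted block is close to the true companion matrix. If all are below $a_n/b$, then $q_n\le b^{-2}$ at each of them, and the fitted block is close to the nilpotent shift. Fix $b$ so large that both kinds of block have spectral radius less than one.

The number of remaining blocks is bounded in $n$. We can therefore choose $\varrho_n\in[1+\epsilon,1+2\epsilon]$ so that the circle $|\zeta|=\varrho_n$ stays at a distance from every eigenvalue of every block that is bounded below in $n$. By Cramer's rule in each block, $\|(\zeta-\boldsymbol\Phi_{g_n})^{-1}\|$ is bounded on these circles, uniformly in $n$.

*Step 4: sampling error.* The process is Gaussian, and the nuclear norms of $\mathcal C_h$ decay geometrically. Isserlis' formula thus gives

$$\|\widehat{\mathcal D}-\mathcal D\|_{\mathcal S}+\|\widehat{\mathcal E}-\mathcal E\|_{\mathcal S}=O_{\mathbb P}(n^{-1/2}).$$

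For any Lipschitz function $\varphi$, taking matrix entries between eigenbases of $\widehat{\mathcal D}$ and $\mathcal D$ shows that

$$\|\varphi(\widehat{\mathcal D})-\varphi(\mathcal D)\|_{\mathcal S}\le\operatorname{Lip}(\varphi)\,\|\widehat{\mathcal D}-\mathcal D\|_{\mathcal S}.$$

In case (b), take $\varphi=g_n$. Its supremum and Lipschitz constant are $O(1/\alpha_n)$.

In case (a), let $\varphi$ vanish below $(1-2\gamma/3)\tau_n$, equal $\lambda/(\lambda^2+\alpha_n)$ above $(1-\gamma/3)\tau_n$, and interpolate linearly in between. Its supremum and Lipschitz constant are $O(\tau_n^{-2})$, and $\varphi(\mathcal D)=g_n(\mathcal D)$. By Weyl's inequality, $\widehat{\boldsymbol\rho}=\widehat{\mathcal E}\varphi(\widehat{\mathcal D})$ on the event $\|\widehat{\mathcal D}-\mathcal D\|<\gamma\tau_n/3$, whose probability tends to one.

In both cases Assumption 1 gives

$$
\|\widehat{\boldsymbol\Phi}-\boldsymbol\Phi_{g_n}\|=\|\widehat{\boldsymbol\rho}-\boldsymbol\rho_{g_n}\|=o_{\mathbb P}(1). \tag{B.9}
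$$

*Step 5: conclusion.* Consider the Riesz projections of $\widehat{\boldsymbol\Phi}$ and $\boldsymbol\Phi_{g_n}$ for the spectrum outside the circle $|\zeta|=\varrho_n$. By Step 3 and (B.9), with probability tending to one, both are defined and they differ by less than one in norm. The projection for $\boldsymbol\Phi_{g_n}$ is nonzero by Step 2, so its norm is at least one. The projection for $\widehat{\boldsymbol\Phi}$ is then nonzero as well, and $\operatorname{spr}\widehat{\boldsymbol\Phi}>1+\epsilon$.

Finally, dominated convergence gives

$$\mathbb E\|(\boldsymbol\rho_{g_n}-\boldsymbol\rho)Y_{n+p}\|^2\le\|\boldsymbol\rho\|^2\sum_j\lambda_jr_n(\lambda_j)^2\to0.$$

Together with (B.9), this proves that the predictor is consistent. ∎

### B.6 Proof of Proposition 3

The operator $\boldsymbol\rho^B$ is compact, so criterion (A.1) applies to it. Suppose that $x=\boldsymbol\rho^B(zx,\dots,z^px)$ with $x\ne0$. Then $Bx\ne0$, and

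$$
Bx=B\mathcal E\mathbf B\,(\mathbf B\mathcal D\mathbf B+\alpha)^{-1}(zBx,\dots,z^pBx).
$$

This is (A.1) for the ridge fit to the process $(BX_t)$. Theorem 2(i) gives $|z|>1$. ∎
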